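# A universally consistent ERM algorithm for strongly mixing samples and for Markov chains without bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistency theorems for dependent samples usually tune the hypothesis space to a known mixing rate, and no learning rule is consistent for all stationary ergodic processes. We show that the rate is not needed. For bounded labels and continuous losses, one penalized Empirical Risk Minimization (ERM) algorithm converges almost surely to the Bayes risk for every stationary strongly mixing process. It suffices that the process be ergodic and that its strong mixing coefficient fall below the maximal value 1/4 at a single lag. For stationary Markov chains we find the exact limit of learning. The same algorithm is consistent for all samples driven by a chain if and only if the chain has no bottleneck. If the chain has one, every classification rule fails on some sample driven by it, even a rule that knows the chain and receives noise-free labels. With V-geometrically ergodic samples, the algorithm attains the i.i.d. minimax classification rate up to a logarithmic factor, for Hölder exponents at most one.

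## 1 Introduction

ERM can reach the Bayes risk for every distribution only if its hypothesis space grows with the sample, and it generalizes only if this growth is slow enough. For i.i.d. samples a safe speed is known in advance. For dependent samples it is normally computed from a mixing rate, as in the blocking method of Yu [17].

Zou, Xu and Chang [18] proved that ERM over a fixed Hölder ball is consistent with V-geometrically ergodic Markov chain samples. Their bounds use an effective number of observations determined by the convergence rate of the chain. They point out that independence is usually assumed without being checked, and they ask why learning from Markov chains works. A mixing rate, however, is also an assumption, and it remains one in the sharper concentration inequalities proved since [5, 8].

Without a rate, the known results are restricted or negative. Steinwart, Hush and Scovel [13] showed that support vector machines can be made consistent under a law of large numbers, but with a regularization sequence that depends on the process. Their explicit sequences require polynomial mixing. Other results assume densities for conditional laws given the past [6], or a known Lipschitz constant for the regression function [15]. For β-mixing processes, consistency in probability can be extracted from online-to-batch arguments such as those of Agarwal and Duchi [2]. These compare conditional laws in total variation, which strong mixing does not allow.

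In the other direction, Adams and Nobel [1] and Nobel [11] proved that no density, regression or classification rule is consistent for all stationary ergodic processes. Hanneke [7] showed that no single inductive rule succeeds for all input processes for which some rule does.

**Example 1** A chain on $[0,1]$ stays at its state $w$ for a geometric time of mean $h(w)\ge1$ and then jumps to a uniform point. If $h$ is integrable, the chain is positive Harris recurrent, but it can converge arbitrarily slowly. Suppose that the learner does not know $h$ and sees the states only through unknown noise. How can it tell whether its sample supports a given hypothesis space?

We prove that a cumulative-sum test answers this question asymptotically. If the cell frequencies of a partition are nearly the same in all long segments of the sample, then they are nearly correct, even when the partition is selected from the data. This holds for every stationary process without a bottleneck (Definition 3). It gives one algorithm that is strongly consistent for all strongly mixing processes and all positive Harris chains, and it leads to an exact description of the Markov chains from which one can always learn. We know of no earlier rule that is consistent, even in probability, for all stationary strongly mixing processes.

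The idea is that a long stretch with stable but wrong frequencies is visible from both sides of a typical time inside it. Infinitely many misleading stretches would therefore produce an almost invariant event that the past and the future both determine.

Section 2 gives the definitions and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$, $\mathcal Y=[0,1]$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Every standard Borel space embeds measurably in $[0,1]$, so the choice of $\mathcal X$ matters only for densities and rates.

The sample $\mathbf z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, is part of a stationary process $(z_i)_{i\in\mathbb Z}$ with marginal law $\pi$. Write $T$ for the shift, so that $z_i\circ T=z_{i+1}$. Put $\mathcal F^-=\sigma(z_i:i\le0)$ and $\mathcal F^+=\sigma(z_i:i\ge1)$. The strong mixing coefficients are
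$$\alpha(n)=\sup\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|:\ A'\in\mathcal F^-,\ A\in\sigma(z_i:i\ge n)\}.$$
One always has $\alpha(n)\le1/4$. The process is *strongly mixing* if $\alpha(n)\to0$.

Let $(w_i)$ be a Markov chain on a standard Borel space, with kernel $P$ and stationary law $\nu$. Chains are stationary unless stated otherwise. A sample is *driven by* the chain if, given $(w_i)$, the $z_i$ are independent with laws $K(w_i,\cdot)$ for some kernel $K$. This includes Markov chain samples and hidden Markov models.

**Definition 1** ([18]) The chain is *V-geometrically ergodic* if $\|P^n(w,\cdot)-\nu\|_{TV}\le\gamma\rho^nV(w)$ for all $w$ and $n\ge1$, where $\gamma<\infty$, $\rho<1$, and $V\ge1$ is finite and $\nu$-integrable.

**Definition 2** Let $Q(S)=\mathbb P(w_0\in S,\ w_1\notin S)$. The chain has a *bottleneck* if there are $a>0$ and measurable sets $S_j$ with $a\le\nu(S_j)\le1-a$ and $Q(S_j)\to0$.

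**Definition 3** For $A\in\mathcal F^+$ let
$$\Phi(A)=\mathbb P(A\triangle T^{-1}A)+\inf_{A'\in\mathcal F^-}\mathbb P(A\triangle A').$$
The process $(z_i)$ has a *bottleneck* if there are $a>0$ and events $A_j\in\mathcal F^+$ with $a\le\mathbb P(A_j)\le1-a$ and $\Phi(A_j)\to0$.

**Remark 1**

(i) For a chain, having no bottleneck is a qualitative form of large-set conductance [9]. It is the analogue of strong ergodicity for group actions [12].

(ii) The function $\Phi$ is subadditive under unions and symmetric differences. Every invariant event agrees almost surely with an event of $\mathcal F^+$ and with one of $\mathcal F^-$. Hence a process without a bottleneck is ergodic.

**The test.** All intervals of times are nonempty intervals of integers. Let $N_J(C)$ be the number of $i\in J$ with $z_i\in C$, and let $\pi_m(C)=N_{[1,m]}(C)/m$. Given measurable partitions $\mathcal P_k$ of $\mathcal Z$ with $D_k$ cells, define
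$$\|\pi_m-\pi\|_k=\sum_{C\in\mathcal P_k}(\pi_m(C)-\pi(C))_+,$$
$$\Delta_k(m)=\frac1m\Big(1+\sum_{C\in\mathcal P_k}\max_{J\subset[1,m]}\big|N_J(C)-|J|\pi_m(C)\big|\Big),\tag{1}$$
where the maximum is over intervals. The first quantity is the uniform deviation over all $[0,1]$-valued functions that are constant on cells. The second is computed from the sample alone.

**The algorithm.** Let $\mathcal A\subset[0,1]$ be a compact set of predictions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be continuous. This covers least squares. It also covers classification, with $\mathcal A=\{0,1\}$, binary labels and $\ell(a,y)=|a-y|$. Put
$$\mathcal E(f)=\int\ell(f(x),y)\,d\pi,\qquad\mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).$$
The Bayes risk $\mathcal E^*$ is the infimum of $\mathcal E(f)$ over all measurable $f:\mathcal X\to\mathcal A$.

For the algorithm, the cells of $\mathcal P_k$ are products of a dyadic cube of side $2^{-k^4}$ and one of $k$ equal subintervals of $\mathcal Y$. Thus $D_k=k2^{dk^4}$.

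Let $\mathcal H$ be the set of dyadic step functions with values in a fixed countable dense subset of $\mathcal A$. Let $\mathcal H_k$ consist of those that are constant on dyadic cubes of side $2^{-k^4}$. As in complexity regularization [3], fix numbers $c(f)\ge1$ with $\sum_{f\in\mathcal H}e^{-c(f)}\le1$. For $m\ge2$ define
$$k_m=\max\{k:\Delta_k(m)\le e^{-k^3}\},\qquad f_{\mathbf z}=\arg\min_{f\in\mathcal H_{k_m}}\Big\{\mathcal E_m(f)+\ln m\sqrt{c(f)/m}\Big\}.\tag{2}$$
Set $k_m=1$ if no $k$ qualifies, and break ties by a fixed enumeration. The maximum is finite because $\Delta_k(m)\ge1/m$. The minimum is attained because $c$ has finite sublevel sets. Nothing in (2) depends on the law of the process.

## 3 Main results

We first show that the absence of bottlenecks is a weak requirement.

**Proposition 1**

(i) *A stationary ergodic process with $\alpha(n)<1/4$ for some $n$ has no bottleneck. In particular, no stationary strongly mixing process has one.*

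(ii) *A sample driven by a chain without a bottleneck has no bottleneck.*

(iii) *Positive Harris recurrent chains, including V-geometrically ergodic chains, have no bottleneck. Neither do chains with an $L^2(\nu)$ spectral gap.*

The first theorem says that uniform convergence can be checked on the sample.

**Theorem 1** *Let $(z_i)$ be stationary without a bottleneck. Let $\mathcal P_k$ be any finite measurable partitions such that $\ln D_k$ grows at most polynomially in $k$. Then, almost surely, for every $\kappa\ge1$,*
$$\lim_{k\to\infty}\ \sup\big\{\|\pi_m-\pi\|_k:\ m\ge1,\ \Delta_k(m)\le\kappa e^{-k^3}\big\}=0.\tag{3}$$

**Theorem 2** *For every stationary process without a bottleneck, algorithm (2) satisfies*
$$\mathcal E(f_{\mathbf z})\to\mathcal E^*\quad\text{almost surely}.$$
*If $x_1$ has a Lebesgue density, the histogram on dyadic cubes of side $2^{-k_m^4}$ converges to it in $L^1$ almost surely. Both conclusions, taken with respect to the stationary law, also hold for samples driven by a positive Harris chain with any initial distribution.*

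**Remark 2** By Proposition 1, one rule is consistent for all stationary ergodic processes except possibly those with $\alpha(n)=1/4$ for every $n$. The threshold cannot be raised, since the condition $\alpha(n)\le1/4$ admits all stationary ergodic processes, and then no consistent rule exists [1, 11].

For Markov chains the condition is also necessary.

**Theorem 3** *For a stationary Markov chain on a standard Borel space, the following are equivalent.*

(i) *The chain has no bottleneck.*

(ii) *For every loss as in Section 2 and every sample driven by the chain, algorithm (2) converges almost surely to the Bayes risk.*

(iii) *Some measurable classification rule, which may depend on the law of the chain, has expected error tending to zero for every sample driven by the chain in which the inputs form a Markov chain and $y_i=f(x_i)$ for a measurable $f:\mathcal X\to\{0,1\}$.*

**Remark 3** Thus knowledge of the chain never helps to achieve consistency over all the samples that it drives. Contraction in a weak metric does not suffice for (i). The chain $w_{i+1}=(w_i+\xi_i)/2$, with independent fair bits $\xi_i$, has a bottleneck: let $S_j$ be the set where most of the first $2j+1$ binary digits equal one.

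A variance bound would involve only the two-point coefficients
$$\alpha_2(n)=\sup_{A,B}|\mathbb P(z_0\in A,z_n\in B)-\pi(A)\pi(B)|,$$
which are the ones used in [13]. These cannot replace $\alpha(n)$.

**Proposition 2** *No measurable classification rule has expected risk tending to the Bayes risk for all stationary ergodic processes with $\alpha_2(n)\to0$.*

Finally, the test excludes very little in the setting of [18].

**Theorem 4** *Let the sample be driven by a V-geometrically ergodic chain, and let $0<\zeta<1$. Almost surely, for all large $m$,*
$$\mathcal E(f_{\mathbf z})\le\mathcal E(f)+2\ln m\sqrt{c(f)/m}$$
*for every $f\in\mathcal H$ that is constant on dyadic cubes of side $2^{-j}$ for some $j$ with $2^{jd}\le m^{1-\zeta}$.*

**Corollary 1** *In Theorem 4 consider classification, with $c(f)=2^{jd}+j+1$, where $j\ge0$ is the coarsest dyadic level of $f$. If $\mathbb P(y=1\mid x)$ is Hölder continuous with exponent $q\in(0,1]$, then almost surely*
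$$\mathcal E(f_{\mathbf z})-\mathcal E^*=O\big((m^{-1}\ln^2m)^{q/(2q+d)}\big).$$

Up to the logarithm, this is the minimax rate for i.i.d. samples [16]. The algorithm knows none of $q,\gamma,\rho,V$.

## 4 Proofs of main results

We begin with five lemmas. The first is the classical maximal ergodic theorem.

**Lemma 1** *If $g$ is integrable and $G=\{\sup_{n\ge0}\sum_{t=0}^ng\circ T^t>0\}$, then $\mathbb E[g1_G]\ge0$. Consequently, for $\lambda>0$,*
$$\mathbb P\big(N_{[1,n]}(C)\ge\lambda n\text{ for some }n\ge1\big)\le\pi(C)/\lambda.$$
*Both statements also hold with time reversed.*

The second is a Borel–Cantelli lemma in which $\Phi$ replaces the probability.

**Lemma 2** *Suppose the process has no bottleneck. If $B_j\in\mathcal F^+$, $\sum_j\Phi(B_j)<\infty$ and $\sup_j\mathbb P(B_j)<1$, then almost surely only finitely many $B_j$ occur.*

*Proof* Since $\Phi(B_j)\to0$ and $\sup_j\mathbb P(B_j)<1$, we have $\mathbb P(B_j)\to0$. Suppose that $p=\mathbb P(\limsup B_j)>0$. Let $A_n=B_n\cup\dots\cup B_{n'}$, where $n'$ is the first index for which this union has probability at least $p/2$. Then $\mathbb P(A_n)\to p/2$, while $\Phi(A_n)\le\sum_{j\ge n}\Phi(B_j)\to0$. This is a bottleneck. ∎

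Fix a measurable set $C$ and $\lambda>0$. For $0<\varepsilon\le1$, call an interval $I$ *$\varepsilon$-full* if $|I|\ge1/\varepsilon$ and
$$N_J(C)\ge\lambda|J|\quad\text{for every interval }J\subset I\text{ with }|J|\ge\varepsilon|I|.$$
For $\varepsilon\le\eta\le1$ the definition gives
$$I\text{ is }\varepsilon\text{-full},\quad I'\subset I,\quad|I'|\ge\eta|I|\quad\Longrightarrow\quad I'\text{ is }(\varepsilon/\eta)\text{-full}.\tag{4}$$

Let $A^+(C,\lambda,\varepsilon)\in\mathcal F^+$ be the event that some interval starting at $1$ is $\varepsilon$-full. Let $A^-(C,\lambda,\varepsilon)\in\mathcal F^-$ be the event that some interval ending at $0$ is $\varepsilon$-full. These events increase with $\varepsilon$, and Lemma 1 gives
$$\mathbb P(A^\pm(C,\lambda,\varepsilon))\le\pi(C)/\lambda.\tag{5}$$

**Lemma 3** *For every stationary process and $0<\varepsilon\le\eta\le1/2$,*
$$\mathbb P\big(A^\pm(C,\lambda,\varepsilon)\setminus A^\mp(C,\lambda,\varepsilon/\eta)\big)\le4\eta\,\pi(C)/\lambda.$$

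*Proof* By time reversal it suffices to treat the upper signs. Put $U=A^-(C,\lambda,\varepsilon/\eta)$, $S=A^+(C,\lambda,\varepsilon)\setminus U$ and $g=4\eta1_U-1_S$.

On $S$ some interval $[1,n]$ is $\varepsilon$-full, and then $\eta n\ge1$. By (4), $T^{-t}U$ occurs for every $t$ with $\eta n\le t\le n$, so $T^{-t}S$ fails for these $t$. Among $t=0,\dots,n$, the event $T^{-t}S$ therefore occurs at most $\lceil\eta n\rceil<2\eta n$ times, and $T^{-t}U$ occurs at least $n/2$ times.

Hence $\sum_{t=0}^ng\circ T^t>0$, which shows that $S\subset G$ in Lemma 1. It follows that $\mathbb P(S)\le4\eta\mathbb P(U)$. Now apply (5). ∎

The next lemma is the min-wise hashing device of Broder [4].

**Lemma 4** *Let $(\Lambda,\mu)$ be a finite measure space, and let $\xi_1,\xi_2,\dots$ be independent with law $\mu/\mu(\Lambda)$. For a set $R$ of positive measure put $h(R)=\min\{j:\xi_j\in R\}$. Then $\xi_{h(R)}$ has law $\mu(\cdot\cap R)/\mu(R)$, and*
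$$\operatorname{dist}(R,R'):=\mathbb P_\xi\big(h(R)\ne h(R')\big)=\frac{\mu(R\triangle R')}{\mu(R\cup R')}.$$
*This distance satisfies the triangle inequality. If $R\subset R'$, it is at most $\ln\mu(R')-\ln\mu(R)$.*

*Proof* The first claim is rejection sampling. The two indices differ exactly when the first point in $R\cup R'$ falls in $R\triangle R'$. The triangle inequality is a union bound, and the last claim is $1-1/t\le\ln t$. ∎

**Lemma 5** ([5, Theorem 2]; see also [8]) *For a sample driven by a stationary V-geometrically ergodic chain there is $M_0<\infty$ such that, for all measurable $g:\mathcal Z\to[0,1]$, $t\ge1$ and $u>0$,*
$$\mathbb P\Big(\Big|\sum_{i=1}^t(g(z_i)-\pi g)\Big|>u\Big)\le2e^{-u^2/(M_0t)}.$$

Here the cited theorem is applied to the chain $(w_i,z_i)$, which is again V-geometrically ergodic.

### Proof of Proposition 1

(i) Suppose that $\Phi(A_j)\to0$ and $\mathbb P(A_j)\to p\in(0,1)$. The functions $g_j=1-2\cdot1_{A_j}$ satisfy $\|g_j-g_j\circ T\|_2\to0$. Their weak limit points are therefore invariant, so ergodicity gives $g_j\to1-2p$ weakly in $L^2$.

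For fixed $r$, choose $j_1<\dots<j_r$ successively large. Then $\mathbb E[g_{j_1}\cdots g_{j_r}]$ is arbitrarily close to $(1-2p)^r$. The event $A=A_{j_1}\triangle\cdots\triangle A_{j_r}$ has arbitrarily small $\Phi(A)$, and $1-2\cdot1_A=g_{j_1}\cdots g_{j_r}$. Letting $r$ grow, we may thus assume that $p=1/2$.

Choose $A_j'\in\mathcal F^-$ with $\mathbb P(A_j\triangle A_j')\to0$. For fixed $n$, the event $T^{-(n-1)}A_j$ belongs to $\sigma(z_i:i\ge n)$ and differs from $A_j'$ with probability tending to zero. Hence $\alpha(n)\ge1/2-1/4$ for every $n$, contrary to the hypothesis. The last assertion follows because strong mixing implies ergodicity.

(ii) Events $A\in\mathcal F^+$ and $A'\in\mathcal F^-$ are conditionally independent given $w_0$. Let $b(w_0)$ and $b'(w_0)$ be their conditional probabilities, and put $S=\{b>1/2\}$. Then
$$\mathbb P(A\triangle A')=\mathbb E[b(1-b')+b'(1-b)]\ge\mathbb E\min(b,1-b)=\mathbb P(A\triangle\{w_0\in S\}).$$
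Taking the infimum over $A'$ gives $|\mathbb P(A)-\nu(S)|\le\Phi(A)$ and
$$2Q(S)=\mathbb P(\{w_0\in S\}\triangle\{w_1\in S\})\le2\Phi(A).$$
A bottleneck of the sample therefore gives one of the chain.

(iii) For a positive Harris chain, $e_n=\int\|n^{-1}\sum_{t=1}^nP^t(w,\cdot)-\nu\|_{TV}\,\nu(dw)$ tends to zero [10, Chapter 13]. Since $\mathbb P(w_0\in S,w_t\notin S)\le tQ(S)$, we have
$$\nu(S)(1-\nu(S))\le nQ(S)+e_n\quad\text{for all }n.$$
This excludes a bottleneck. With a spectral gap, $Q(S)=\langle1_S,(I-P)1_S\rangle$ is at least a positive constant times $\nu(S)(1-\nu(S))$. ∎

### Proof of Theorem 1

Fix $\delta>0$. We show that, almost surely, the upper limit in (3) is at most $\delta$ for every $\kappa$.

**Step 1: recording the stable excesses.** For $k\ge2$ put
$$L=1+\ln D_k,\quad\eta=\frac1{k^2L},\quad r=\lceil k^2(1+\ln L)\rceil,\quad\varepsilon_i=\eta^{2r+1-i}\quad(0\le i\le2r).$$
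We suppress the dependence on $k$ where possible. By the growth assumption,
$$\varepsilon_0\to0,\qquad\ln(1/\varepsilon_0)=O(k^2\ln^2k).\tag{6}$$

Let $\Lambda$ consist of a point $*$ and all pairs $(C,\lambda)$ with $C\in\mathcal P_k$ and $(1+\delta)\pi(C)<\lambda\le1$. Let $\mu$ give mass one to $*$ and be Lebesgue measure in $\lambda$ for each $C$. Define the random sets
$$R_i^\pm=\{*\}\cup\{(C,\lambda)\in\Lambda:\ A^\pm(C,\lambda,\varepsilon_i)\text{ occurs}\}.$$
They increase with $i$ and have measure at least one. The integral of $\pi(C)/\lambda$ over the pairs in $\Lambda$ is at most $\sum_C\pi(C)\ln(1/\pi(C))\le\ln D_k$. Hence (5) and Lemma 3 give
$$\mathbb E\mu(R_i^\pm)\le L,\qquad\mathbb E\mu(R_i^\pm\setminus R_{i+1}^\mp)\le4k^{-2}.\tag{7}$$

**Step 2: a tolerance at which past and future agree.** The numbers $u_i=\mathbb E\ln\mu(R_i^+)$ are nondecreasing and, by Jensen's inequality, lie in $[0,\ln L]$. So there is a deterministic index $i=i(k)\le2r-2$ with
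$$u_{i+2}-u_i\le k^{-2}.$$

By (4), deleting the first point of an $\varepsilon_i$-full interval leaves an $\varepsilon_{i+1}$-full interval. Thus $R_{i+1}^+\circ T$ contains both $R_i^+$ and $R_i^+\circ T$. Lemma 4 and stationarity give
$$\mathbb E\operatorname{dist}(R_i^+,R_i^+\circ T)\le2(u_{i+1}-u_i)\le2k^{-2}.\tag{8}$$

The set $R_i^+\triangle R_{i+1}^-$ is covered by
$$R_i^+\setminus R_{i+1}^-,\qquad R_{i+1}^-\setminus R_{i+2}^+,\qquad W=(R_{i+1}^-\cap R_{i+2}^+)\setminus R_i^+.$$
The last set satisfies
$$\frac{\mu(W)}{\mu(R_i^+\cup R_{i+1}^-)}\le\frac{\mu(W)}{\mu(R_i^+)+\mu(W)}\le\ln\mu(R_{i+2}^+)-\ln\mu(R_i^+).$$
For the first two sets, use (7) and the fact that the denominator is at least one. We obtain
$$\mathbb E\operatorname{dist}(R_i^+,R_{i+1}^-)\le9k^{-2}.\tag{9}$$

**Step 3: the excesses disappear.** For each $k$ draw a sequence $(\xi_j^k)_j$ as in Lemma 4, independently of everything else. Put $h_k=h(R_i^+)$ and $h_k'=h(R_{i+1}^-)$. With the sequences $\xi$ fixed, $h_k$ is $\mathcal F^+$-measurable and $h_k'$ is $\mathcal F^-$-measurable. Therefore
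$$\sum_j\Phi(\{h_k=j\})\le2\mathbb P(h_k\ne h_k\circ T)+2\mathbb P(h_k\ne h_k').$$
By (8) and (9), the mean of the right side over $\xi$ is at most $22k^{-2}$. Hence $\sum_{k,j}\Phi(\{h_k=j\})<\infty$ for almost every $\xi$.

Fix such a $\xi$, and consider the events $\{h_k=j\}$ for which $\xi_j^k\ne*$. If $\xi_j^k=(C,\lambda)$, then by (5)
$$\mathbb P(h_k=j)\le\pi(C)/\lambda\le1/(1+\delta).$$
By Lemma 2, almost surely only finitely many of these events occur. In other words, $\xi_{h_k}^k=*$ for all large $k$.

Now use Fubini's theorem to fix the process and average over $\xi$. By Lemma 4 and bounded convergence, almost surely
$$1-\frac1{\mu(R_{i(k)}^+)}=\mathbb P_\xi(\xi_{h_k}^k\ne*)\longrightarrow0.$$
Since $R_0^+\subset R_{i(k)}^+$, we conclude that
$$\mu(R_0^+)\to1\quad\text{almost surely as }k\to\infty.\tag{10}$$

**Step 4: return to the test.** By (6), $\kappa e^{-k^3}\le\varepsilon_0^2$ for all large $k$. Suppose that $\Delta_k(m)\le\varepsilon_0^2$, and put
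$$d_C=m^{-1}\max_{J\subset[1,m]}\big|N_J(C)-|J|\pi_m(C)\big|.$$
Then $m\ge1/\varepsilon_0$ and $\sum_Cd_C\le\varepsilon_0^2$. Every interval $J\subset[1,m]$ with $|J|\ge\varepsilon_0m$ satisfies $N_J(C)/|J|\ge\pi_m(C)-d_C/\varepsilon_0$. So $[1,m]$ is $\varepsilon_0$-full for $(C,\lambda)$ whenever $0<\lambda\le\pi_m(C)-d_C/\varepsilon_0$. Consequently
$$\mu(R_0^+)-1\ge\sum_C\Big(\pi_m(C)-\frac{d_C}{\varepsilon_0}-(1+\delta)\pi(C)\Big)_+\ge\|\pi_m-\pi\|_k-\varepsilon_0-\delta.$$
The left side does not depend on $m$. By (10), the upper limit in (3) is at most $\delta$. Letting $\delta\to0$ along a sequence finishes the proof. ∎

### Proof of Theorem 2

Put $M_t(C)=N_{[1,t]}(C)-t\pi(C)$, with $M_0(C)=0$. From (1),
$$m\Delta_k(m)\le1+3\sum_{C\in\mathcal P_k}\max_{t\le m}|M_t(C)|.\tag{11}$$
Let $\Omega_0$ be the event that (3) holds for all $\kappa$ and that $\pi_m(C)\to\pi(C)$ for every cell of every $\mathcal P_k$. It has probability one by Theorem 1 and the ergodic theorem.

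On $\Omega_0$, (11) gives $\Delta_k(m)\to0$ for each $k$. Hence $k_m\to\infty$, and (3) gives $\|\pi_m-\pi\|_{k_m}\to0$. If $\omega$ is the modulus of continuity of $\ell$, then
$$\sup_{f\in\mathcal H_{k_m}}|\mathcal E_m(f)-\mathcal E(f)|\le\|\pi_m-\pi\|_{k_m}+\omega(1/k_m)\to0.$$
Each $f\in\mathcal H$ eventually belongs to $\mathcal H_{k_m}$, and its penalty tends to zero. Thus $\limsup\mathcal E(f_{\mathbf z})\le\inf_{f\in\mathcal H}\mathcal E(f)$. This infimum equals $\mathcal E^*$, because every measurable predictor is a limit in $\pi$-probability of elements of $\mathcal H$.

The $L^1$ error of the histogram is at most $2\|\pi_m-\pi\|_{k_m}$ plus the error made by averaging the density over the cubes. The latter tends to zero by martingale convergence.

For the last assertion, we check that $\Omega_0$ is shift invariant. Deleting $z_1$ changes the empirical cell probabilities by at most $2/m$ in total, and it changes the bracket in (1) by at most $4$. That bracket is at least one, so for $m\ge2$ the statistic $\Delta_k$ changes by a factor of at most $10$. Moreover, the values of $m$ in (3) are at least $e^{k^3}/\kappa$. Since all $\kappa$ are allowed, $\Omega_0$ is invariant.

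The probability of $\Omega_0$ given the initial state is therefore a bounded harmonic function of the chain. For a positive Harris chain such functions are constant [10, Chapter 17]. The stationary case shows that the constant is one. ∎

### Proof of Theorem 3

Proposition 1 and Theorem 2 show that (i) implies (ii). Bounded convergence shows that (ii) implies (iii). Suppose now that the chain has a bottleneck with constant $a$, and that a rule as in (iii) exists. We use a diagonal construction, in the spirit of [1, 7].

**Step 1: a family of samples.** Let $\mathbf S=(S_1,S_2,\dots)$ be measurable sets of states, and put $\sigma_i(w)=(1_{S_1}(w),\dots,1_{S_i}(w))$. Let $u=(u_\sigma)$ be a table of numbers in $[0,1]$ indexed by nonempty binary words.

Given the state $w$, draw an independent index $\tau$ with $\mathbb P(\tau=\infty)=1/2$ and $\mathbb P(\tau=j)=2^{-j-1}$ for $j\ge1$. Put $v_i=u_{\sigma_i(w)}$ for $i<\tau$, and let the $v_i$ with $i\ge\tau$ be fresh independent uniform variables. The observation is
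$$x=(w,v_1,v_2,\dots),\qquad y=1\{\tau<\infty\},$$
where $x$ is placed in $\mathcal X$ by a fixed Borel injection.

The inputs form a Markov chain, because $x$ determines $w$. The labels are noise-free, because almost surely $y=0$ exactly when $v_i=u_{\sigma_i(w)}$ for all $i$. So the expected error of the rule tends to zero for every $\mathbf S$ and $u$. From now on let the entries of $u$ be independent and uniform. By bounded convergence, the averaged error tends to zero for every $\mathbf S$.

**Step 2: choice of the sets.** Given $S_1,\dots,S_{j-1}$, let $\mathbf S^{(j)}=(S_1,\dots,S_{j-1},\emptyset,\emptyset,\dots)$. Choose $m_j>m_{j-1}$ so that the averaged error for $\mathbf S^{(j)}$ at sample size $m_j$ is at most $4^{-j}$. For this model,
$$\mathbb P(\text{the rule predicts }0\mid\text{the test point has }\tau=j)\le2^{1-j}.\tag{12}$$
Then choose $S_j$ with $a\le\nu(S_j)\le1-a$ and $2m_jQ(S_j)\le2^{-j}$. This defines $\mathbf S$.

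**Step 3: comparison.** Let $w'\sim\nu$ be the state of an independent test point. Let $F_j$ be the event that

- for every $i\ge j$, the value $1_{S_i}(w_t)$ is constant over $1\le t\le m_j$, and
- $1_{S_j}(w')\ne1_{S_j}(w_1)$.

Then $\mathbb P(F_j)\ge a-\sum_{i\ge j}2m_jQ(S_i)\ge a-2^{1-j}$.

Condition on states $w_1,\dots,w_{m_j},w'$ satisfying $F_j$. The training sample and a test input with $\tau=\infty$ under $\mathbf S$ have the same joint law as the training sample and a test input with $\tau=j$ under $\mathbf S^{(j)}$. Indeed, words of length less than $j$ are the same in the two models. Longer training words correspond to each other by a one-to-one relabeling. Under $\mathbf S$, the test words of length at least $j$ differ from every training word, so their table entries are fresh independent uniform variables.

By (12), under $\mathbf S$ the rule therefore predicts $1$ at a test point with $\tau=\infty$ with probability at least $a-2^{2-j}$. Such a point has label $0$. The averaged error at sample size $m_j$ is thus at least $(a-2^{2-j})/2$, contradicting Step 1. ∎

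### Proof of Proposition 2

Let the labels be independent with $\mathbb P(y=1)=2/3$. An input has components $(a^j,b^j)\in[0,1)\times\{0,1\}$, $j\ge1$, and is placed in $\mathcal X$ by a fixed Borel injection. All $a^j$ are independent and uniform.

Component $j$ has its own hidden key, a uniformly random binary step function on $n_j$ equal intervals. At each time the key is redrawn with probability $\theta_j>0$. If $y=1$, then $b^j$ is the value of the key at $a^j$. Otherwise $b^j$ is a fair bit. A single input then has the uniform law $\mu$ and is independent of its label, so a classifier $g$ has excess risk $\mu(g=0)/3$.

This process is ergodic, being a factor of a product of mixing processes. Given the labels at times $0$ and $n$, the two inputs are independent unless both labels equal one. In that case the pairs of components are independent over $j$, with densities
$$1+(1-\theta_j)^n(-1)^{b+b'}1\{a,a'\text{ lie in the same interval}\}.$$
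The maximal correlation of such a pair is $(1-\theta_j)^n/n_j$. The maximal correlation of independent pairs is the supremum of the individual ones [14]. Hence $\alpha_2(n)\to0$ provided $n_j\to\infty$.

Define auxiliary processes by freezing key $j$ at a fixed function $\phi$ and using fair bits in all later components. They too are ergodic with $\alpha_2(n)\to0$. For them the label is surely zero on $\{b^j\ne\phi(a^j)\}$. This set has $\mu$-measure $1/2$, and the input law on it is $\mu/3$.

Suppose that a consistent rule $(g_m)$ exists, and put $m_0=1$. Successively for $j\ge1$, set $n_j=2^jm_{j-1}^2$. By consistency, choose $m_j>m_{j-1}$ such that $\mathbb E\mu(g_{m_j}=0)\ge2/5$ for each of the finitely many auxiliary processes at stage $j$. Then set $\theta_j=2^{-j}/m_j$.

Up to time $m_j$, the final process can be coupled with the auxiliary process that has a uniformly random $\phi$. The coupling fails only if key $j$ is redrawn, or if for some $i>j$ two values of $a^i$ share one of the $n_i$ intervals. This has probability at most $m_j\theta_j+\sum_{i>j}m_j^2/n_i\le2^{1-j}$. The expected excess risk at $m_j$ is therefore at least $(2/5-2^{1-j})/3$, a contradiction. ∎

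### Proof of Theorem 4

Let $k$ be the least integer with $2^{dk^4}\ge m^{1-\zeta}$. Then $D_k=m^{1-\zeta+o(1)}$ and $e^{-k^3}=m^{-o(1)}$.

Apply Lemma 5 with $u=m^{1-\zeta/4}$ to all $t\le m$ and all $2^{D_k}$ unions of cells. The total failure probability is at most $2m2^{D_k}\exp(-m^{1-\zeta/2}/M_0)$, which is summable in $m$. So almost surely, for all large $m$,
$$\sum_{C\in\mathcal P_k}|M_t(C)|\le2m^{1-\zeta/4}\quad\text{for all }t\le m.$$

Take a grid $G$ of $O(m^{\zeta/8})$ times, containing $0$ and $m$, with gaps at most $s=\lceil m^{1-\zeta/8}\rceil$. Counts are monotone in time, so
$$\max_{t\le m}|M_t(C)|\le s\pi(C)+\sum_{t\in G}|M_t(C)|.$$
By (11), $\Delta_k(m)=O(m^{-\zeta/8})$. This is eventually below $e^{-k^3}$, so $k_m\ge k$. Thus $\mathcal H_{k_m}$ contains every $f$ in the statement.

By Lemma 5 again, the probability that $|\mathcal E_m(f)-\mathcal E(f)|>\ln m\sqrt{c(f)/m}$ for some $f\in\mathcal H$ is, for large $m$, at most
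$$2\sum_fe^{-c(f)\ln^2m/M_0}\le2e^{1-\ln^2m/M_0}.$$
This is also summable. The claimed inequality now follows from the minimizing property in (2). ∎

### Proof of Corollary 1

There are at most $2^{2^{jd}}$ classifiers of level $j$, so the weights are admissible. Give each cube of side $2^{-j}$ the Bayes label of its center. This classifier differs from the Bayes classifier only where $|2\mathbb P(y=1\mid x)-1|=O(2^{-jq})$, so its excess risk is $O(2^{-jq})$. Apply Theorem 4 with $2^j\asymp(m/\ln^2m)^{1/(2q+d)}$ and any $\zeta<2q/(2q+d)$. ∎

## 5 Conclusions

For bounded labels and continuous losses, universal consistency does not require a known effective number of observations, because the sample shows which resolution it supports. One penalized ERM algorithm is strongly consistent for every stationary ergodic process with $\alpha(n)<1/4$ at some lag. It is also consistent over the samples driven by a stationary Markov chain whenever any rule is.

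Three limitations remain. Theorem 1 is asymptotic, and its thresholds were chosen for the proof and not for practical use. Unbounded losses are not treated. Outside the Markov setting, the absence of bottlenecks is proved only to be sufficient.
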